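# Wavelet-based non-parametric regression: the exact sup-norm constant of estimators with the optimal $L^p$-rate

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a regression function on $[0,1]$ which lies in a Hölder ball of smoothness $\beta$ and radius $L$, and which is observed with Gaussian errors at $n$ equally spaced points. Put $\theta=1/(2\beta+1)$. The optimal rate of convergence is $n^{-\beta\theta}$ in $L^p$ for $p<\infty$, and $(\log n/n)^{\beta\theta}$ in the sup-norm (Stone [15]).

Oudshoorn [13] showed that a wavelet estimator attains the sup-norm rate when $\beta>\frac12$ is known. The exact asymptotic minimax error, denoted below by $\Psi_n$, is due to Korostelev [8] for $\beta\le1$ and to Donoho [3] for $\beta>1$; Gaïffas [6] treats random designs. Their kernel estimators depend on $\beta$ and $L$, and they miss the $L^p$-rate by a logarithmic factor. Exact constants under adaptation, for the sup-norm alone, were studied by Lepski [12] and Tsybakov [16].

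Wavelet thresholding attains the sup-norm rate without knowledge of $\beta$ and $L$ (see [4]). Schmidt-Hieber [14] constructed an adaptive wavelet estimator with the optimal rate in all $L^p$, $1\le p\le\infty$, at once. These results do not give optimal constants.

We solve this simultaneous problem with the exact sup-norm constant, which turns out to differ from that of Korostelev and Donoho.

- An estimator with the optimal rate in some $L^p$ has worst-case sup-norm error at least $(2^\theta+o(1))\Psi_n$, even if it uses $\beta$ and $L$ (Corollary 2.3).
- A single estimator, using neither $\beta$ nor $L$, attains $(2^\theta+o(1))\Psi_n$ on all of $[0,1]$ and has the optimal rate in every $L^p$. This holds for all $\beta>0$ and $L>0$ (Theorem 4.1).
- For known $\beta$ and $L$, every $c\ge1$ and every $p$, we find the exact least $L^p$-error, in units of $\Psi_n$, that is compatible with sup-norm error $c\Psi_n$ (Theorems 2.2 and 4.2). For $c=1$ our estimator keeps the constant of Korostelev and Donoho, and for large $p$ it is strictly better than theirs in $L^p$.

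For Lipschitz functions, for example, $\Psi_n=(L\sigma^2\log n/n)^{1/3}$ is replaced by $(2L\sigma^2\log n/n)^{1/3}$. A conflict between two losses at the level of rates, for classes whose local and global rates differ, was found by Cai, Low and Zhao [2].

Our estimator is a wavelet estimator truncated between two envelopes of a confidence set. It uses Lepski's selection rule [11], multiscale residual bounds as in Dümbgen and Spokoiny [5], and intersections of confidence intervals as in Goldenshluger and Nemirovski [7]. The ingredient that lets it adapt without loss in the constant is the convex hull condition (4.2). The lower bound builds on the product prior argument of [8] and [13].

Section 2 contains the model and the lower bound, Section 3 the tools, and Section 4 the estimators. The main proofs are in Section 5.

## 2 Definitions and the model

The observations are

$$y_i=f(i/n)+\xi_i,\qquad i=1,\dots,n, \tag{2.1}$$

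with independent $\xi_i\sim\mathcal N(0,\sigma^2)$. We treat $\sigma$ as known; the remark ending Section 5.3 removes this assumption from Theorem 4.1.

For $\beta>0$ let $m$ be the largest integer strictly below $\beta$, and set

$$[f]_\beta=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^{\beta-m}}.$$

We write $\|\cdot\|$ for the sup-norm on $[0,1]$ and $\|\cdot\|_p$, $1\le p<\infty$, for the $L^p$-norm on the domain of the function. As in [13], $f$ belongs to

$$\mathcal F(\beta,L)=\{f:[0,1]\to\mathbf R\;:\;[f]_\beta+\|f\|\le L\}.$$

Let $\Sigma_\beta$ be the set of $F:\mathbf R\to\mathbf R$ with $[F]_\beta\le1$. Define

$$A_\beta=\sup\{F(0):F\in\Sigma_\beta,\ \|F\|_2\le1\},\qquad
\Psi_n=\Psi_n(\beta,L)=A_\beta L^\theta\Big(\frac{2\theta\sigma^2\log n}{n}\Big)^{\beta\theta}. \tag{2.2}$$

**Definition 2.1** *Let $\{f_n\}$ be a sequence of estimators. Suprema are over $f\in\mathcal F(\beta,L)$.*

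- *a) The sequence has constant $c$ in the sup-norm if $\sup_f\mathbf P\{\|f_n-f\|>c'\Psi_n\}\to0$ for every $c'>c$. Constants in $L^p$ are defined in the same way, with the same $\Psi_n$.*
- *b) The sequence is $L^p$-rate optimal if $\sup_f\mathbf P\{\|f_n-f\|_p>Cn^{-\beta\theta}\}\to0$ for some $C$.*

The least constant in the sup-norm is $1$, by [8] and [3]. An $L^p$-rate optimal sequence has constant $0$ in $L^1$.

The trade-off between the two norms is described by a deterministic problem. For $F\in\Sigma_\beta$ put

$$\Omega_F(x)=A_\beta^{-1}\sup\{|G(x)-F(x)|:G\in\Sigma_\beta,\ \|G-F\|_2\le1\},$$

$$\kappa_p(c)=\inf_{M>0}\ \sup_{F\in\Sigma_\beta}\Big(\frac1M\int_0^M(\Omega_F(x)-c)_+^p\,dx\Big)^{1/p}. \tag{2.3}$$

**Theorem 2.2** *Let $\beta,L,c>0$, $1\le p<\infty$ and $0<a<\kappa_p(c)$. Then*

$$\lim_{n\to\infty}\ \inf_{f_n}\ \sup_{f\in\mathcal F(\beta,L)}\mathbf P\big\{\|f_n-f\|>c\Psi_n\ \text{ or }\ \|f_n-f\|_p>a\Psi_n\big\}=1.$$

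**Corollary 2.3** *We have $\kappa_p(c)>0$ if and only if $c<2^\theta$, and $\kappa_p(c)\to(2^\theta-c)_+$ as $p\to\infty$. Consequently, if $\{f_n\}$ has constant $0$ in $L^1$, then*

$$\sup_f\mathbf P\{\|f_n-f\|>c\Psi_n\}\to1\quad\text{for all }c<2^\theta,$$

*and $\liminf_n\sup_f\mathbf E\big[\Psi_n^{-1}\|f_n-f\|\big]^\alpha\ge2^{\alpha\theta}$ for all $\alpha>0$.*

**Remark.** Any sup-norm constant below $2^\theta$ therefore costs the full factor $(\log n)^{\beta\theta}$ in every $L^p$. This applies to all estimators, linear or not.

## 3 Optimal recovery and wavelets: a summary

Taylor's formula and the equivalence of norms on polynomials give, on any interval of length one,

$$\max_{j\le m}\sup|F^{(j)}|\le C_m\big([F]_\beta+\|F\|_2\big). \tag{3.1}$$

By dilation, the supremum of $F(0)$ subject to $[F]_\beta\le\lambda$ and $\|F\|_2\le s$ on $\mathbf R$ equals $A_\beta\lambda^\theta s^{1-\theta}$. Hence $\Omega_F\le2^\theta$. By (3.1), $\Omega_F$ is the supremum of an equicontinuous family, so it is continuous.

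A *kernel* is a continuous, compactly supported function with integral one. It has *order $k$* if its moments of orders $1,\dots,k$ vanish. Its maximal bias is

$$b_\beta(K)=\sup_{F\in\Sigma_\beta}\Big|F(0)-\int KF\Big|.$$

If the order is at least $m$, then $b_\beta(K)\le\int|x|^\beta|K(x)|\,dx$. Bias bounds also apply to functions on an interval, because continuing the $m$-th derivative by constants preserves the seminorm.

We use the following known result.

**Proposition 3.1** (Donoho [3], Leonov [9, 10]; see also [6], Appendix A) *For every $\beta>0$ the supremum in (2.2) is attained by a compactly supported function $\psi$. The kernel $K=\psi/\int\psi$ satisfies $b_\beta(K)+\|K\|_2=A_\beta$.*

Every kernel satisfies $A_\beta\le b_\beta(K)+\|K\|_2$. For the kernel of Proposition 3.1, the function $a\mapsto a^\beta b_\beta(K)+a^{-1/2}\|K\|_2$ is therefore minimal at $a=1$, which gives $b_\beta(K)=\theta A_\beta$. Thus for all $\lambda,s>0$ there is a dilate $K^{\lambda,s}$ with

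$$\lambda\, b_\beta(K^{\lambda,s})=\theta A_\beta\lambda^\theta s^{1-\theta},\qquad s\|K^{\lambda,s}\|_2=(1-\theta)A_\beta\lambda^\theta s^{1-\theta}. \tag{3.2}$$

These kernels have order $m$, since their bias is finite.

**Proposition 3.2** *On $(m,m+1]$ the function $\beta\mapsto b_\beta(K)$ is upper semicontinuous for each kernel $K$ of order $m$, and $\beta\mapsto A_\beta$ is continuous.*

*Proof.* Let $\beta_i\to\beta$ and $F_i\in\Sigma_{\beta_i}$. After subtraction of the Taylor polynomials at $0$, a subsequence converges locally uniformly to an element of $\Sigma_\beta$. This proves the first claim. With $K$ optimal for $\beta$, the inequality $A_{\beta_i}\le b_{\beta_i}(K)+\|K\|_2$ then gives $\limsup A_{\beta_i}\le A_\beta$.

For smooth, compactly supported $F$, the seminorm $[F]_\beta$ is a finite, convex and lower semicontinuous function of $\beta\in(m,m+1]$, hence a continuous one. Applying $A_{\beta_i}\ge F(0)/\max([F]_{\beta_i},\|F\|_2)$ to mollifications of $\psi$ gives $\liminf A_{\beta_i}\ge A_\beta$. □

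The compact sets

$$\Theta_k=\{(\beta,L):\ \beta\le k,\ \ \beta-m\ge1/k,\ \ 1/k\le L\le k\},\qquad k=1,2,\dots,$$

increase to $(0,\infty)^2$. Let $Y$ be the step function equal to $y_i$ on $(\frac{i-1}n,\frac in]$, and let $\bar g$ be formed in the same way from the values $g(i/n)$. By (3.1), uniformly over $\Theta_k$ and $g\in\mathcal F(\beta,L)$,

$$\|\bar g-g\|=O(n^{-\min(\beta,1)})=o(n^{-\beta\theta}). \tag{3.3}$$

We use the multiwavelet spaces of Alpert [1], which need no correction at the endpoints. For $3\le j\le\log_2n$ let $d_j=\lceil(\log_2n)/j\rceil$. Let $P_j$ be the orthogonal projection on the functions that are polynomials of degree less than $d_j$ on each of the $2^j$ dyadic cells of $[0,1]$. Put

$$\tau_j=\frac{2\log_2n}{j}\,\sigma\sqrt{\frac{2^j}n},\qquad \|g\|_*=\inf\Big\{\tau>0:\int_0^1e^{g^2/\tau^2}\le2\Big\}.$$

The $\tau_j$ increase with $j$, and the Orlicz norm satisfies $\|g\|_p\le C_p\|g\|_*\le2C_p\|g\|$. Following Lepski [11], let $\hat\jmath$ be the least $j$ such that $\|P_jY-P_iY\|_*\le8\tau_i$ for all $i\ge j$. Our preliminary wavelet estimator is $\tilde f_n=P_{\hat\jmath}Y$.

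**Proposition 3.3** *For each $k$ there is a $C$ such that $\mathbf P\{\|\tilde f_n-f\|_*>Cn^{-\beta\theta}\}\to0$, uniformly over $(\beta,L)\in\Theta_k$ and $f\in\mathcal F(\beta,L)$.*

*Proof.* In the Legendre basis one sees that the kernel of $P_j$ is at most $d_j^22^j$ on the diagonal. So the centred Gaussian process $\zeta=P_j(Y-\bar f)$ has variance at most $\tau_j^2$. Its values on two cells that are neither equal nor adjacent are independent. Hence $\int\exp(\zeta^2/9\tau_j^2)$ has mean at most $(9/7)^{1/2}$ and variance at most $3\cdot2^{-j}(9/5)^{1/2}$. Chebyshev's inequality gives $\mathbf P\{\|\zeta\|_*>3\tau_j\}\le6\cdot2^{-j}$.

For $2^j\ge n^\theta$ the degrees $d_j$ are bounded. Taylor's formula, (3.1), (3.3) and $2^{-jd_j}\le1/n$ then give $\|P_j\bar f-f\|_*\le C'n^{-\beta\theta}$.

Let $j_0$ be the least $j$ with $2^j\ge n^\theta$ and $\tau_j\ge C'n^{-\beta\theta}$. Then $\tau_{j_0}=O(n^{-\beta\theta})$. With probability at least $1-12n^{-\theta}$ we have $\|P_jY-f\|_*\le4\tau_j$ for all $j\ge j_0$. On this event $\hat\jmath\le j_0$ and $\|\tilde f_n-f\|_*\le12\tau_{j_0}$. □

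## 4 The estimators and main theorems

We first define a confidence set in terms of Haar scaling coefficients. Let $D=\lceil\log\log n\rceil$. A *level* is a number $w\in\{1,2,4,\dots\}$ for which $N=\lfloor n/w\rfloor\ge\exp\sqrt{\log n}$. At this level put $u=\sqrt{2\log N}$.

For $i=1,\dots,N$ let $\varphi_i$ be the indicator of the *bin* $((i-1)w/n,\,iw/n]$, normalized in $L^2$. *Window $t$*, for $0\le t\le N-D$, is the union of bins $t+1,\dots,t+D$. To a function $g$ we attach the vectors

$$g_t=\frac{\sqrt n}{\sigma}\Big(\int\bar g\,\varphi_{t+i}\Big)_{i=1}^D\in\mathbf R^D,$$

and we define $Y_t$ in the same way from $Y$. The level is suppressed in the notation, and $|\cdot|$ is the Euclidean norm.

Let $\mathcal C$ be the set of functions $g$ that satisfy, at every level,

$$|Y_t-g_t|\le(1+\tfrac1D)u\ \text{ for all }t,\qquad |Y_t-g_t|\le D\ \text{ for }t\in\{0,N-D\}, \tag{4.1}$$

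$$|\langle e,g_t\rangle|+|e|\,|Y_t-g_t|\le(1+\tfrac1D)\max_{t'}|\langle e,Y_{t'}\rangle|\quad\text{for all }t\text{ and all }e\in\mathbf R^D. \tag{4.2}$$

Condition (4.2) says that the ball with centre $g_t$ through $Y_t$ lies in the slightly enlarged symmetric convex hull of the data vectors. The true function satisfies it because large noise occurs only at local shapes that are repeated often, and such shapes receive large noise in every direction.

Write $r(\beta,L)=2^\theta\Psi_n(\beta,L)$ and fix $k$. For $z>0$ define the envelopes

$$\begin{aligned}
f_z^-(x)&=\sup\big\{g(x)-(1+\tfrac1k)\max(r(\beta,L),z)\big\},\\
f_z^+(x)&=\inf\big\{g(x)+(1+\tfrac1k)\max(r(\beta,L),z)\big\}.
\end{aligned} \tag{4.3}$$

Both extrema are over $(\beta,L)\in\Theta_k$ and $g\in\mathcal C\cap\mathcal F(\beta,L)$, with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. They are taken over a compact set under closed constraints, so they are measurable in the data. Put

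$$f_z=\operatorname{median}(f_z^-,\tilde f_n,f_z^+),\qquad 
\hat z=\min\Big\{z\in\{\tfrac1n,\tfrac2n,\dots\}:\ \|f_z-\tilde f_n\|_k\le\frac z{\log n}\Big\}. \tag{4.4}$$

The minimum exists because $f_z=\tilde f_n$ for large $z$. Our estimator is $f_n^*=f_{\hat z}$, computed with $k=k_n$.

**Theorem 4.1** *There is a deterministic sequence $k_n\to\infty$ such that, for every $\beta>0$ and $L>0$, the following hold on $\mathcal F(\beta,L)$.*

- *a) $\{f_n^*\}$ has constant $2^{1/(2\beta+1)}$ in the sup-norm.*
- *b) For every $p<\infty$, $\sup_f\mathbf P\{\|f_n^*-\tilde f_n\|_p>3\Psi_n/\log n\}\to0$. In particular $\{f_n^*\}$ is $L^p$-rate optimal.*

By Corollary 2.3 no $L^p$-rate optimal sequence has a smaller constant on even one of these classes. Like the main theorem of [13], Theorem 4.1 is a statement in probability. We make no claim about moments when $\beta$ is unknown.

Now let $\beta$ and $L$ be known, and let $c\ge1$. Define

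$$f_n^c=\operatorname{median}\Big(\sup_g g-(c+\epsilon_n)\Psi_n,\ \ \tilde f_n,\ \ \inf_g g+(c+\epsilon_n)\Psi_n\Big), \tag{4.5}$$

where $g$ ranges over $\mathcal C\cap\mathcal F(\beta,L)$ and $\epsilon_n\to0$ is the sequence of Lemma 5.3 below.

**Theorem 4.2** *The sequence $\{f_n^c\}$ has constant $c$ in the sup-norm and, for every $p<\infty$, constant $\kappa_p(c)$ in $L^p$. After one further truncation it also satisfies, for all $\alpha>0$,*

$$\limsup_n\sup_f\mathbf E\big[\Psi_n^{-1}\|f_n^c-f\|\big]^\alpha\le c^\alpha,\qquad 
\limsup_n\sup_f\mathbf E\big[\Psi_n^{-1}\|f_n^c-f\|_p\big]^\alpha\le\kappa_p(c)^\alpha .$$

Together with Theorem 2.2 this shows that, for $c\ge1$, the constants $c$ in the sup-norm and $a$ in $L^p$ can be attained together if and only if $a\ge\kappa_p(c)$.

**Remark.** By (3.2) the kernel estimator of [8] and [3] has maximal bias $\theta\Psi_n$. For a train of extremal bumps this bias is nearly attained on a fixed fraction of $[0,1]$. Its $L^p$-constant therefore tends to $\theta$ as $p\to\infty$. The estimator $f_n^1$ has the same sup-norm constant, and all its $L^p$-constants are at most $2^\theta-1<\theta$.

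## 5 Proofs

### 5.1 Proof of Theorem 2.2

We repeat a nearly extremal function of (2.3) on many blocks and perturb a small random fraction of the blocks. To succeed in the sup-norm, an estimator must guard against every perturbation on almost every block. This biases it on the unperturbed blocks.

Write $\kappa=\kappa_p(c)$. Choose $\gamma\in(0,1)$ with $\gamma^{3/p}(\kappa-3(1-\gamma))>a$.

*Local perturbations.* Let $\chi$ be smooth, with values in $[0,1]$, support in $[-1,1]$ and $\chi(0)=1$. For $F,G\in\Sigma_\beta$ with $\|G-F\|_2\le1$, and for $R\ge1$, put

$$\chi_R=\chi\big((\cdot-x_0)/R\big),\qquad \phi=\chi_R\,(G-F).$$

Then, with $C$ depending only on $\beta$ and $\chi$,

$$\|\phi\|_2\le1,\qquad\sup|\phi^{(m)}|\le C,\qquad[F+\phi]_\beta\le1+CR^{m-\beta}. \tag{5.1}$$

Indeed, the derivatives of $G-F$ up to order $m$ are bounded by (3.1). Hence

$$(F+\phi)^{(m)}=(1-\chi_R)F^{(m)}+\chi_RG^{(m)}+E,$$

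where $E$ and $E'$ are $O(1/R)$. The increment of the first two terms between $x$ and $y$ is at most $|x-y|^{\beta-m}+O(|\chi_R(x)-\chi_R(y)|)$. The last term is $O((|x-y|/R)^{\beta-m})$, and (5.1) follows.

Fix $R$ with $1+2CR^{m-\beta}<1/\gamma$. For $M>4R$ choose $F\in\Sigma_\beta$ with $\int_0^M(\Omega_F-c)_+^p\ge M\kappa^p-1$. By continuity and compactness there are finitely many functions $\phi_1,\dots,\phi_Q$ as above, supported in $[R,M-R]$, such that

$$W:=A_\beta^{-1}\max_q|\phi_q|\ \ge\ \Omega_F-(1-\gamma)\quad\text{on }[2R,M-2R].$$

Since $\Omega_F\le2$, we have $\gamma W\ge\Omega_F-3(1-\gamma)$ there. By Minkowski's inequality and the choice of $\gamma$, we can fix $M$ so large that

$$\frac{\gamma^3}M\int_0^M(\gamma W-c)_+^p>a^p. \tag{5.2}$$

*The parametric family.* Extend $F^{(m)}|_{[0,M]}$ to an even, $2M$-periodic function and subtract its mean. Let $F_0$ be a periodic $m$-fold primitive of the result. Put $\phi_0=0$ and

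$$\phi_{j,q}(x)=\begin{cases}\phi_q(x-jM),&j\text{ even},\\(-1)^m\phi_q((j+1)M-x),&j\text{ odd}.\end{cases}$$

For $\omega_j\in\{0,\dots,Q\}$ let $F_\omega=F_0+\sum_j\phi_{j,\omega_j}$.

Let $\pi:\mathbf R\to[0,M]$ be the folding map, which is 1-Lipschitz. If $|x-y|<2R$, the increment of $F_\omega^{(m)}$ between $x$ and $y$ equals that of a single $(F+\phi_q)^{(m)}$ between $\pi x$ and $\pi y$. If $|x-y|\ge2R$, it is at most $|x-y|^{\beta-m}+2C$. Thus $[F_\omega]_\beta\le1+2CR^{m-\beta}<1/\gamma$.

Define $h$ by

$$L^2nh^{2\beta+1}=2\theta\sigma^2\log n,\qquad\text{so that}\qquad A_\beta Lh^\beta=\Psi_n. \tag{5.3}$$

The functions $f_\omega=\gamma Lh^\beta F_\omega(\cdot/h)$ have sup-norm $O(h^\beta)$, so they lie in $\mathcal F(\beta,L)$ for large $n$. The interval $[0,1]$ contains $J=\lfloor1/(Mh)\rfloor=n^{\theta+o(1)}$ complete blocks $[jMh,(j+1)Mh]$. On these blocks take the $\omega_j$ independent, equal to $0$ with probability $\gamma$ and otherwise uniform on $\{1,\dots,Q\}$. Put $\omega_j=0$ elsewhere. The $\omega_j$ are also independent under the posterior.

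*The Bayes bound.* Call a block *ambiguous* if each of its $Q+1$ values has posterior probability at least $n^{-\theta\gamma}$.

Given $\omega_j=0$, the log-likelihood ratio of $q$ against $0$ is $\mu_qZ_q-\mu_q^2/2$. Here $Z_q$ is standard normal, and $\mu_q^2\le(2\theta\gamma^2+o(1))\log n$ by (5.1) and (5.3). If all $|Z_q|\le(\log n)^{1/4}$, all likelihood ratios lie between $n^{-\theta\gamma^2-o(1)}$ and $n^{o(1)}$, and the block is ambiguous for large $n$. So, with probability tending to one, at least $\gamma^2J$ blocks are ambiguous and have $\omega_j=0$.

Given an estimator $f_n$, call a block *safe* if $f_n$ is within $c\Psi_n$ of all $Q+1$ candidate functions throughout the block. Safety and ambiguity depend on the data only. If at least $(\gamma^2-\gamma^3)J$ ambiguous blocks are unsafe, the posterior probability of $\|f_n-f_\omega\|\le c\Psi_n$ is at most

$$(1-n^{-\theta\gamma})^{(\gamma^2-\gamma^3)J}\to0.$$

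Hence, outside an event whose probability tends to zero uniformly in $f_n$, either $\|f_n-f_\omega\|>c\Psi_n$ or at least $\gamma^3J$ safe blocks have $\omega_j=0$. On such a block the triangle inequality gives

$$|f_n(x)-f_\omega(x)|\ge\big(\gamma W(\pi(x/h))-c\big)_+\Psi_n .$$

Since $Jh\to1/M$, the second alternative and (5.2) imply $\|f_n-f_\omega\|_p>a\Psi_n$ for large $n$. The supremum over the class is at least the prior average. □

### 5.2 Proof of Corollary 2.3

From $\Omega_F\le2^\theta$ we get $\kappa_p(c)\le(2^\theta-c)_+$.

Let $0<a<2^\theta-c$. Rescaling $\psi$ gives a compactly supported $\phi$ with $[\phi]_\beta\le2$, $\|\phi\|_2\le1$ and $\phi(0)=2^\theta A_\beta$. Choose $T$ so large that the gap $\Delta$ between the supports of $\phi$ and $\phi(\cdot-T)$ satisfies $\Delta^{\beta-m}\ge\sup|\phi^{(m)}|$. Then all sums $\sum_j\pm\frac12\phi(\cdot-jT)$ belong to $\Sigma_\beta$.

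Let $F$ be one such sum. Changing a single sign shows that $\Omega_F\ge|\phi(\cdot-jT)|/A_\beta$ for every $j$. So $\Omega_F\ge a+c$ on the intervals $[jT,jT+\eta]$, for some $0<\eta<T$. It follows that $\kappa_p(c)\ge a(\eta/T)^{1/p}$, which proves both claims about $\kappa_p$.

The remaining claims follow from Theorem 2.2 with $p=1$ and Markov's inequality. □

### 5.3 Proof of Theorem 4.1

We first show that $\mathcal C$ contains $f$. We then bound, deterministically, the distance between two elements of $\mathcal C$ that may have different smoothness.

Call $x$ *quiet for $g$* if $|Y_t-g_t|\le D$ for every window containing $x$, at every level.

**Lemma 5.1** *With probability tending to one, uniformly over all regression functions $f$, we have $f\in\mathcal C$ and the points that are not quiet for $f$ have measure at most $e^{-D^2/5}$.*

*Proof.* The vectors $Z_t=Y_t-f_t$ are standard normal in $\mathbf R^D$, and vectors from disjoint windows are independent. There are $O(e^D)$ levels, and $u\ge(\log n)^{1/4}$ at each of them. We use

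$$\mathbf P\{|Z_t|>\sqrt D+x\}\le e^{-x^2/2}. \tag{5.4}$$

For large $n$ this gives $\mathbf P\{\max_t|Z_t|>(1+\frac1D)u\}\le e^{-u^2/(2D)}$ and $\mathbf P\{|Z_t|>D\}\le e^{-D^2/4}$. A union bound proves (4.1). Each point lies in at most $D$ windows per level, so Fubini's theorem and Markov's inequality prove the claim about quiet points.

For (4.2), fix a level and define the seminorms

$$S(e)=\max_t\big(|\langle e,f_t\rangle|+|e||Z_t|\big),\qquad T(e)=\max_t|\langle e,Y_t\rangle|,$$

and the deterministic norm $\nu(e)=\max\big(\max_t|\langle e,f_t\rangle|,\ u|e|\big)$.

First fix a unit vector $e$. Number the windows $i=1,\dots,N-D+1$ so that $a_i=|\langle e,f_i\rangle|$ is non-increasing. Let $X_i$ be $\langle e,Z_i\rangle$ multiplied by the sign of $\langle e,f_i\rangle$, where the sign of $0$ is $1$. We claim that, with probability at least $1-e^{-u/9}$,

$$|Z_i|\le\sqrt{2\log i}+2\sqrt u,\qquad\max_{j\le i}X_j\ge\sqrt{2\log i}-\sqrt u\qquad\text{for all }i. \tag{5.5}$$

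By (5.4) the first inequality fails for some $i$ with probability at most $e^{-u/2}\sum_{i\le n}1/i$. For the second put $x=\sqrt{2\log i}$. All $i$ with $x\le\sqrt u/2$ are covered by the event $X_1\ge-\sqrt u/2$, which fails with probability at most $e^{-u/8}$. For the other $i$, integrating the normal density over $[x-\sqrt u/2,\,x-\sqrt u/4]$ gives

$$\mathbf P\{X_j\ge x-\sqrt u\}\ge e^{-(x-\sqrt u/4)^2/2}\ge i^{-1}e^{3u/32}.$$

At least $i/D$ of $X_1,\dots,X_i$ are mutually independent. These $i$ therefore contribute at most $n\exp(-e^{3u/32}/D)$ to the failure probability. The claim follows for large $n$.

On the event (5.5), for every $i$,

$$T(e)\ge\max_{j\le i}(a_j+X_j)\ge a_i+\sqrt{2\log i}-\sqrt u\ge a_i+|Z_i|-3\sqrt u.$$

Maximizing over $i$ gives the first inequality below. The middle bound, used for the first and the last $i$, gives the second:

$$S(e)\le T(e)+3u^{-1/2}\nu(e),\qquad T(e)\ge\tfrac12\nu(e). \tag{5.6}$$

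Both inequalities are homogeneous in $e$. The unit sphere of $\nu$ has a $D^{-2}$-net, in the norm $\nu$, with at most $(3D^2)^D=e^{o(u)}$ points. With probability tending to one, (5.6) thus holds at all net points of all levels. On (4.1) we have $T\le S\le3\nu$. On the whole sphere, therefore,

$$S\le T+3u^{-1/2}+6D^{-2},\qquad T\ge\tfrac12-3D^{-2}.$$

For large $n$ this implies $S\le(1+\frac1D)T$, which is (4.2). □

The next lemma represents a kernel by a vector that acts on windows.

**Lemma 5.2** *Fix $k$ and a kernel $K$ supported in $[a,b]$. Let $h=n^{-\vartheta+o(1)}$ with $0<\vartheta<1$, and take the level with*

$$h/\sqrt D\le w/n<2h/\sqrt D. \tag{5.7}$$

*Let $x\in[0,1]$, and suppose that window $t$ contains $x+h[a,b]$. Then there is a $v\in\mathbf R^D$ with $|v|=\sigma(nh)^{-1/2}(\|K\|_2+o(1))$ such that*

$$|\langle v,g_{t'}\rangle-g(x')|\le Lh^\beta\big(b_\beta(K)+o(1)\big)+o(\Psi_n(\beta,L)) \tag{5.8}$$

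*whenever $(\beta,L)\in\Theta_k$, $g\in\mathcal F(\beta,L)$ and $x'=x+(t'-t)w/n\in[0,1]$. The error terms are uniform.*

*Proof.* In the coordinate $(\cdot-x)/h$ the bins have length tending to zero. Let $\Pi$ denote averaging over bins. Choose a polynomial $P$ of degree at most $k$ such that $K_n=\Pi(K+P\mathbf 1_{[a,b]})$ has the same moments of orders $0,\dots,k$ as $K$. The matrix of this linear system tends to the Gram matrix of the monomials on $[a,b]$, and its right side tends to zero. So $P$ exists for large $n$, and $K_n\to K$ uniformly.

Let $v$ be $\sigma n^{-1/2}$ times the vector of coefficients of $h^{-1}K_n((\cdot-x)/h)$ in window $t$. It has the stated length, and

$$\langle v,g_{t'}\rangle=\int K_n(y)\,\bar g(x'+hy)\,dy.$$

Replacing $\bar g$ by $g$ costs $o(\Psi_n)$ by (3.3). Replacing $K_n$ by $K$ then costs $o(Lh^\beta)$, by Taylor's formula and the equality of moments. □

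**Lemma 5.3** *For each $k$ there are positive numbers $\epsilon_n\to0$ with the following property, for large $n$ and any data. Let $(\beta_i,L_i)\in\Theta_k$, $g_i\in\mathcal C\cap\mathcal F(\beta_i,L_i)$ and $r_i=r(\beta_i,L_i)$, for $i=1,2$. Then:*

- *(a) $\|g_1-g_2\|\le(1+\epsilon_n)(r_1+r_2)$;*
- *(b) $|g_1(x)-g_2(x)|\le(1+\epsilon_n)\max(r_1,r_2)$ if $x$ is quiet for $g_1$ or for $g_2$;*
- *(c) $\|g_1-g_2\|\le(2+\epsilon_n)\Psi_n(\beta_1,L_1)$ if $(\beta_1,L_1)=(\beta_2,L_2)$.*

*Proof.* Take any sequence of sample sizes tending to infinity, with data, parameters, functions and points $x$ depending on $n$. It suffices to prove the bounds at $x$, with $o(1)$ in place of $\epsilon_n$, along a subsequence. We may assume that $r_1\ge r_2$ and that the parameters converge.

Let $(\beta,L)$ be the limit of $(\beta_1,L_1)$. Put $\theta_i=1/(2\beta_i+1)$, $\theta=1/(2\beta+1)$ and

$$h=(\log n/n)^{\theta_1},\quad\Phi=h^{\beta_1},\quad \ell_n=L_2h^{\beta_2-\beta_1},\quad s=\sigma\sqrt{2\theta},\quad\Lambda(\lambda)=A_\beta(2\lambda)^\theta s^{1-\theta}.$$

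By Proposition 3.2, $r_1/\Phi\to\Lambda(L)$. A direct calculation gives

$$r_2/\Phi=A_{\beta_2}(2\ell_n)^{\theta_2}(2\theta_2\sigma^2)^{\beta_2\theta_2}.$$

So $\ell_n$ is bounded, and we may assume that $\ell_n\to\ell$. If $\ell>0$, then $\beta_2\to\beta$. In all cases $r_2/\Phi\to\Lambda(\ell)$, and hence $\ell\le L$.

We work at the level (5.7). For the vector $v$ of a kernel $K$, Lemma 5.2 gives $u|v|=(s\|K\|_2+o(1))\Phi$. The bound (5.8) is $(L_1b_{\beta_1}(K)+o(1))\Phi$ for $g_1$ and $(\ell_nb_{\beta_2}(K)+o(1))\Phi$ for $g_2$. We may also assume that $\min(x,1-x)/h$ is bounded or tends to infinity.

*Near an endpoint.* Suppose that $x/h$ is bounded. Take a kernel of order $k$ supported in $[1,2]$ and dilate it by a small factor $\eta$. For large $n$ Lemma 5.2 applies with the first window, where $|g_{1,t}-g_{2,t}|\le2D$ by (4.1). Hence

$$|g_1(x)-g_2(x)|\le\big(O(\eta^{1/k})+o(1)\big)\Phi+2D|v|.$$

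Since $D=o(u)$ and $\eta$ is arbitrary, the left side is $o(\Phi)$. At the right endpoint use the reflected kernel and the last window, which ends within $o(h)$ of $1$. All three bounds follow in this case.

*In the interior: choice of two kernels.* Now let $\min(x,1-x)/h\to\infty$. For any two fixed kernels $K_1,K_2$ and large $n$, one window $t$ contains $x$ and both rescaled supports. Let $v_1,v_2$ be the corresponding vectors, and let $B_{ij}$ be the bound (5.8) for $v_i$ and $g_j$. For every $\eta>0$ we can choose the kernels so that, for large $n$,

$$B_{11}+B_{12}+u|v_1|\le r_1+\eta\Phi,\qquad2B_{22}+u|v_2|\le r_2+\eta\Phi,\qquad u|v_2|\le u|v_1|+\eta\Phi. \tag{5.9}$$

If $\ell>0$, take $K_1=K^{2L,s}$ and $K_2=K^{2\ell,s}$. Then (5.9) follows from (3.2), Proposition 3.2 and $\ell\le L$.

If $\ell=0$, we need kernels of order $k$, because $\beta_2$ may be much larger than $\beta$. For each $\delta>0$ there is a kernel $H$ of order $k$ with $\|H\|_1\le1+\delta$ and $\|H\|_2\le\delta$. To obtain it, take a narrow continuous probability density, cancel its small moments with a fixed system of functions dual to $1,y,\dots,y^k$, and then dilate.

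With $K=K^{2L,s}$, put $K_1=K+H-K*H$ and $K_2=H$. The bias operator of $K_1$ is the composition of those of $K$ and $H$. So $K_1$ has order $k$, and

$$b_\beta(K_1)\le(2+\delta)\,b_\beta(K),\qquad\|K_1\|_2\le\|K\|_2+\delta(1+\|K\|_1).$$

Since $\ell_n\to0$, both $B_{12}$ and $B_{22}$ are $o(\Phi)$. For small $\delta$, (3.2) and Proposition 3.2 again give (5.9).

*Proof of (b) and (c).* At a quiet point, (4.1) gives $|g_{1,t}-g_{2,t}|\le(1+\frac1D)u+D$. Therefore

$$|g_1(x)-g_2(x)|\le B_{11}+B_{12}+(1+o(1))u|v_1|,$$

and (b) follows from (5.9). For (c) use the kernel $K^{L,s}$ instead, together with $|g_{1,t}-g_{2,t}|\le2(1+\frac1D)u$ and (3.2).

*Proof of (a).* Put

$$e=v_1-v_2,\qquad V=(1+\tfrac1D)^2u,\qquad B=(1+\tfrac1D)(B_{12}+B_{22}),\qquad\rho=|Y_t-g_{1,t}|\le V.$$

Since $x$ lies in window $t$, (5.8) applies to every window $t'$ and gives $|\langle e,g_{2,t'}\rangle|\le B_{12}+B_{22}$. Condition (4.2) for $g_1$, followed by (4.1) for $g_2$, yields

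$$|\langle e,g_{1,t}\rangle|+|e|\rho\le B+|e|V.$$

Let $q$ be the Euclidean projection of $g_{1,t}$ on the slab $\{y:|\langle e,y\rangle|\le B\}$, and let $d=|g_{1,t}-q|$. The last inequality shows that $d\le V-\rho$. The slab is convex and contains $g_{2,t}$, so

$$|q-g_{2,t}|\le|g_{1,t}-g_{2,t}|\le\rho+V\le2V-d.$$

Now write

$$\langle v_1,g_{1,t}\rangle-\langle v_2,g_{2,t}\rangle=\langle v_1,g_{1,t}-q\rangle+\langle e,q\rangle+\langle v_2,q-g_{2,t}\rangle.$$

The absolute value is at most $|v_1|d+B+|v_2|(2V-d)$. As $0\le d\le V$, this is at most $B+V\max(|v_1|+|v_2|,\,2|v_2|)$. Adding $B_{11}+B_{22}$ and using (5.9), we get

$$|g_1(x)-g_2(x)|\le(1+o(1))(r_1+r_2+3\eta\Phi).$$

Since $\eta$ is arbitrary, (a) follows. □

We now complete the proof of Theorem 4.1. Fix $k$, let $(\beta,L)\in\Theta_k$ and $f\in\mathcal F(\beta,L)$, and write $r=r(\beta,L)$. We work on the events of Proposition 3.3 and Lemma 5.1, with $n$ so large that $\epsilon_n\le1/(2k)$. All bounds below are uniform in $\beta$, $L$ and $f$.

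By Lemma 5.3(a), $f_z^-\le f_z^+$ for every $z$. Since $f$ is one of the functions in (4.3),

$$\|f_z-f\|\le(1+\tfrac1k)\max(r,z)\qquad\text{for all }z>0. \tag{5.10}$$

Let $z$ be the least multiple of $1/n$ with $z\ge r$. If $x$ is quiet for $f$, Lemma 5.3(b) shows that

$$f_z^-(x)\le f(x)-\frac z{2k},\qquad f_z^+(x)\ge f(x)+\frac z{2k}.$$

Thus $f_z=\tilde f_n$ outside the set $E$ of points that are not quiet or satisfy $|\tilde f_n-f|>z/(2k)$. By Lemma 5.1, Proposition 3.3 and the definition of $\|\cdot\|_*$, the measure of $E$ satisfies

$$|E|\le e^{-D^2/5}+2\exp\big(-c_k(\log n)^{2\beta\theta}\big)$$

for some $c_k>0$. This is smaller than every power of $1/\log n$. Hölder's inequality and (5.10) give, for large $n$,

$$\|f_z-\tilde f_n\|_k\le|E|^{1/(2k)}\big(2z+\|\tilde f_n-f\|_{2k}\big)\le z/\log n.$$

Hence $\hat z\le r+1/n$. From (5.10) and (4.4) we conclude that

$$\|f_{\hat z}-f\|\le(1+\tfrac2k)\,2^\theta\Psi_n,\qquad\|f_{\hat z}-\tilde f_n\|_k\le3\Psi_n/\log n. \tag{5.11}$$

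Choose $n_1<n_2<\cdots$ such that, for $n\ge n_k$, (5.11) has probability at least $1-1/k$ for all $(\beta,L)\in\Theta_k$ and $f\in\mathcal F(\beta,L)$. Put $k_n=k$ for $n_k\le n<n_{k+1}$. Every $(\beta,L)$ eventually lies in $\Theta_{k_n}$, and eventually $\|\cdot\|_p\le\|\cdot\|_{k_n}$. This proves a) and the first claim of b). Rate optimality follows from Proposition 3.3, because $\Psi_n/\log n=o(n^{-\beta\theta})$. □

**Remark.** If $\sigma$ is unknown, replace $\sigma^2$ everywhere in the construction by

$$\hat\sigma^2=(1+\tfrac1D)\,\frac1{2n}\sum_{i<n}(y_{i+1}-y_i)^2.$$

By (3.3) and Chebyshev's inequality, $\sigma\le\hat\sigma\le(1+\frac1D)\sigma$ with probability tending to one. On this event the thresholds in (4.1) and in the definition of $\hat\jmath$ only grow, by a factor tending to one, while (4.2) does not depend on $\sigma$. Lemma 5.3 is deterministic, and its proof is uniform over compact sets of positive values of $\sigma$. Choosing $n_k$ uniformly over $\sigma\in[1/k,k]$ gives Theorem 4.1 for an estimator that uses none of $\beta$, $L$ and $\sigma$.

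### 5.4 Proof of Theorem 4.2

Fix $k$ with $(\beta,L)\in\Theta_k$, and work again on the events of Proposition 3.3 and Lemma 5.1. By Lemma 5.3(c) and $c\ge1$, the lower envelope in (4.5) lies below the upper one. Since $f\in\mathcal C$, we get $\|f_n^c-f\|\le(c+\epsilon_n)\Psi_n$.

Put $\Gamma(x)=\Psi_n^{-1}\sup_g|g(x)-f(x)|$, with $g$ as in (4.5). Then $\Gamma\le2+\epsilon_n$ and

$$|f_n^c-f|\le|\tilde f_n-f|+(\Gamma-c)_+\Psi_n. \tag{5.12}$$

Let $h$ be given by (5.3), fix $M$, and divide $[0,1]$ into blocks $[x_0,x_0+Mh]$. Discard the blocks that come within $Dh$ of an endpoint or contain no point quiet for $f$. Their total length is $o(1)$. We claim that, uniformly over the remaining blocks,

$$\int_0^M(\Gamma(x_0+hx)-c)_+^p\,dx\le\sup_{F\in\Sigma_\beta}\int_0^M(\Omega_F-c)_+^p+o(1). \tag{5.13}$$

Take any sequence of functions $f$, data and such blocks. After subtraction of Taylor polynomials, the functions $f(x_0+h\,\cdot)/(Lh^\beta)$ converge locally uniformly along a subsequence to some $F\in\Sigma_\beta$.

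For any choice of $g\in\mathcal C\cap\mathcal F(\beta,L)$ along this subsequence, the functions $(g-f)(x_0+h\,\cdot)/(Lh^\beta)$ are bounded and have seminorm at most $2$. By (3.1) a further subsequence converges locally uniformly to a function $\phi$, and $F+\phi\in\Sigma_\beta$.

Fix $S>0$. At the level (5.7), for large $n$, some window $t$ contains both $[x_0-Sh,x_0+Sh]$ and a quiet point of the block. Hence

$$|g_t-f_t|\le(1+\tfrac1D)u+D=(1+o(1))\sqrt{2\theta\log n}.$$

By (5.3), $|g_t-f_t|/\sqrt{2\theta\log n}$ is the $L^2$-norm of the bin averages of the rescaled difference $\bar g-\bar f$ over this window. The rescaled bins shrink to points, so $\int_{-S}^S\phi^2\le1$. As $S$ is arbitrary, $\|\phi\|_2\le1$, and therefore $|\phi|\le A_\beta\Omega_F$.

Choosing $g$ nearly extremal at a given $x$, we obtain $\limsup\Gamma(x_0+hx)\le\Omega_F(x)$. Fatou's lemma for bounded functions proves (5.13).

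Summing (5.13) over the blocks and then taking the infimum over $M$ gives $\|(\Gamma-c)_+\|_p\le\kappa_p(c)+o(1)$. Since $\|\tilde f_n-f\|_p=o(\Psi_n)$, (5.12) shows that $\{f_n^c\}$ has constant $\kappa_p(c)$ in $L^p$.

It remains to treat the moments. Take $j$ with $1/h\le2^j<2/h$. The bias of $P_jY$ is $O(\Psi_n)$. Its noise is bounded by $O(2^{j/2})$ times the largest absolute value of $O(2^j)$ centred Gaussian coefficients, each of variance at most $\sigma^2/n$. Hence there are $C,c_0>0$ such that

$$\sup_f\mathbf P\{\|P_jY-f\|>y\Psi_n\}\le n^{-c_0y^2}\qquad\text{for all }y\ge C.$$

Truncate $f_n^c$ pointwise to $[P_jY-C\Psi_n,\ P_jY+C\Psi_n]$. With probability tending to one this band contains $f$, and then the truncation increases the error at no point. The truncated error is always at most $C\Psi_n+\|P_jY-f\|$. After division by $\Psi_n$, all its powers are therefore uniformly integrable, and the bounds in probability imply the bounds on the moments. □
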